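# Minimax Transition Ratio Estimation for Transfer Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-weighting samples from one Markov decision process for use in another requires the ratio of the two transition densities. We determine how accurately this ratio can be learned from $n_0$ target and $n_1\ge n_0$ source transitions. The ratio belongs to a simple class, such as a hierarchical composition model. The dynamics are $\alpha$-Hölder, and the two state-action distributions are unknown and arbitrarily rough. We prove upper and lower bounds with matching exponents for all sample sizes, outside an explicit band of parameters. When $\alpha>1$, we also require the ratio to be $4\alpha$-smooth. The rate has four regimes. Two are shared with the estimation of a difference of regression functions. The other two are faster, and they arise because a transition ratio must average to one under the source dynamics at every state. This constraint lets source data alone remove the bias caused by covariate shift. As a result, a shift in dynamics can be strictly easier to learn than a shift in rewards of the same complexity.

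## 1 Introduction

Transfer reinforcement learning (RL) uses abundant trajectories from a source task to improve decisions in a target task with little data. When the dynamics differ, source transitions must be corrected before they enter a Bellman update. The standard correction is the transition ratio
$$\omega(s'\mid s,a)=\frac{p^{(0)}(s'\mid s,a)}{p^{(1)}(s'\mid s,a)},$$
where $0$ marks the target and $1$ the source. Chai, Chen and Fan (2025) base their transfer $Q$-learning on this weight. They call the transitions *transferable* when $\omega$ is simpler than the two densities, and they bound the error of the learned $Q^*$-function in terms of the error in $\omega$.

How much does a simple ratio help? A ratio of *unconditional* densities can be estimated at a rate that depends only on its own complexity. For conditional densities, Chai, Chen and Fan note that the direct methods do not apply. They fit the source dynamics first, and their bound contains the full error of that fit. This leaves open whether the dynamics must be learned, and how much source data transfer needs.

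We answer these questions for Hölder dynamics. Suppose that the state has dimension $d$, the dynamics are Lipschitz, and the class of ratios has metric entropy of order $\eta^{-\nu}$. Under the conditions of Section 4, the minimax $L_2$ error has the same exponent as
$$
n_0^{-\frac1{2+\nu}}+\min\Big\{(n_0n_1)^{-\frac1{2+\nu+d}},\ n_1^{-\frac2{6+\nu+d}}\Big\}.
$$
The first term is the rate with known source dynamics. The second comes from matching target states to nearby source states. The third involves no target data. It arises because a wrong ratio can outscore the true one in expected target likelihood only by violating normalization, and this violation can be detected from pairs of nearby *source* states. For smoother dynamics a fourth regime appears, in which the two devices must be combined.

Our contributions are threefold. First, we construct an estimator that attains these rates without fitting the dynamics. Its main step is a multiscale screening of candidate ratios. Second, we prove matching lower bounds. These require rough state distributions that conceal the shift, together with ratios that stay smooth and exactly normalized. Third, we show that reward differences do not enjoy the two faster regimes, and we find the source sample size at which the ratio is learned as if the source dynamics were known.

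### 1.1 Related Works and Distinctions of this Work

**Transition ratios in transfer RL.** Tirinzoni et al. (2018) compute importance weights from fitted models. Eysenbach et al. (2021) use two classifiers, which requires learning the covariate shift. Chen et al. (2026) extend ratio re-weighting to online learning. The closest guarantee is Theorem 10 of Chai, Chen and Fan (2025). For transition densities that are $\alpha$-smooth in $(s,s')$, it gives the error $n_0^{-1/(2+\nu)}+n_1^{-\alpha/(2\alpha+2d)}$ up to logarithms. We know of no earlier lower bound that reflects the complexity of the dynamics.

**Density ratio estimation.** Nguyen, Wainwright and Jordan (2010) and Holzmann and Meister (2026) estimate unconditional ratios directly. We use the Kullback–Leibler criterion of the former. Our screening statistic is related to the conditional moment test of Zheng (1996), and selection by tests on a net goes back to Le Cam and to Birgé (1983). What is new is the use of such tests, across scales, to remove confounding.

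**Differences of regression functions.** Gao and Han (2020) obtain the matching rate for treatment effects with smoothness at most one. Kennedy et al. (2024) and Liu and Neykov (2026) treat higher smoothness, in the line of work begun by Robins et al. (2009). Hou and Li (2026) give nearly matching pointwise bounds under rough design, using local contrasts that cancel polynomials. We also recall two-scale differencing (Dobriban, Mukherjee, Robins and Wang) and rough-design lower bounds (Aronow and Lopatto) from recent work on variance estimation. Our matching step and our use of rough designs belong to this circle of ideas. Those problems have no normalization constraint, and Proposition 6 shows that the constraint changes the minimax exponent.

### 1.2 Organization

Section 2 sets up the problem. Section 3 describes the estimator, and Section 4 states the results. All proofs are in the appendices.

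## 2 Transition Ratios in Transfer RL

### 2.1 Sampling Model

Fix a stage and one of finitely many actions. Write $x\in[0,1]^d$ for the current state and $y\in[0,1]^d$ for the next state. For $k\in\{0,1\}$, we observe $n_k$ independent pairs $(X,Y)$ with density $p^{(k)}(x)\rho^{(k)}(y\mid x)$. The two samples are independent, and $n_1\ge n_0$. The design densities $p^{(k)}$ are produced by earlier stages and by unknown behavior policies.

The goal is to estimate $\omega=\rho^{(0)}/\rho^{(1)}$ in the Lebesgue $L_2$ norm $\|\cdot\|$. Under Assumption 1 below, this norm is equivalent to the $L_2$ norm of either task.

### 2.2 Similarity Characterizations

A function is *$(\beta,\Upsilon)$-smooth* if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $\Upsilon$, and those of the top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Upsilon$. Fix $\alpha,\nu>0$ and $\Upsilon\ge2$.

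**Assumption 1 (Boundedness and Smoothness).** The densities $p^{(k)}$ and $\rho^{(k)}$ take values in $[1/\Upsilon,\Upsilon]$. For every $y$, the function $\rho^{(1)}(y\mid\cdot)$ is $(\alpha,\Upsilon)$-smooth.

No smoothness is required of the designs, or in $y$. After the first stage, bounds on the designs follow from bounded transition densities and action probabilities bounded below.

**Assumption 2 (Transferability).** The ratio $\omega$ belongs to a known class $\mathcal W$ of functions with values in $[\Upsilon^{-2},\Upsilon^2]$, such that:

(i) for $0<\eta\le1$, $\mathcal W$ has a sup-norm $\eta$-net of log-cardinality at most $\Upsilon\eta^{-\nu}$;

(ii) if $\alpha>1$, then $w(\cdot,y)$ is $(4\alpha,\Upsilon)$-smooth for all $w\in\mathcal W$ and all $y$.

The lower bound needs $\mathcal W$ to be as large as (i) allows. We express this through the Poisson kernel
$$
\Omega(\delta,t)=\frac{1-|z_\delta|^2}{|e^{2\pi it}-z_\delta|^2},\qquad z_\delta=\frac{1+e^{i\delta}}{20}.
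$$

**Assumption 3 (Richness).** There are an integer $d_0\le d$ and a constant $c>0$ such that, with $\beta=d_0/\nu$, the class $\mathcal W$ contains $\Omega(\delta(x_1,\dots,x_{d_0}),y_1)$ for every $(\beta,c)$-smooth $\delta$. Here $\beta\ge\alpha$, and $\beta\ge4\alpha$ if $\alpha>1$.

**Remark 1 (Hierarchical composition models).** Consider the ratio class of Chai, Chen and Fan (2025), with index $\gamma_4$, restricted to the range above. Covering each component gives Assumption 2(i) with $\nu=1/\gamma_4$, for large enough $\Upsilon$. Assumption 2(ii) holds when all components are $4\alpha$-smooth. Assumption 3 then holds if the class has depth at least two, admits a component with two or more arguments, has a large enough radius, and its hardest component has at most $d$ arguments.

### 2.3 Covariate Shift and Normalization

Define the source operator
$$Pw(x)=\int w(x,y)\rho^{(1)}(y\mid x)\,dy.$$
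Because $\rho^{(0)}$ is a conditional density, $P\omega\equiv1$. For $w\in\mathcal W$,
$$
\mathbb E^{(0)}\Big[\log\frac{\omega}{w}(X,Y)\,\Big|\,X=x\Big]+P(w-\omega)(x)
=\int\Big(\omega\log\frac\omega w+w-\omega\Big)\rho^{(1)}dy=:\mathcal K(w,x),\tag{2.1}
$$
and $\mathcal K(w,x)\asymp\int(w-\omega)^2dy$.

The target likelihood therefore needs one correction: the average of the defect $Pw-1$ under the target design. This defect is seen only through source data, and its oscillations may correlate with the unknown covariate shift. We can estimate the defect near each target state, or discard the candidates whose defect is large. The optimal procedure sometimes does both.

## 3 Ratio Estimation by Matching and Screening

Put $\ell=n_1^{-1/d}$. Cubes belong to dyadic grids, with side lengths rounded down to powers of two. Rounding affects only constants. A net of a class is always a sup-norm net contained in that class.

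We split the data into independent samples of Poisson size, with means that total at most $n_k/2$ in task $k$. If the data run out, we return any element of $\mathcal W$. When a region contains several points of a sample, we take the first. Distinct cubes then contribute independently.

### 3.1 Matching

Fix disjoint small balls in the unit cube such that any choice of one point per ball gives interpolation nodes for polynomials of degree less than $\alpha$, with uniformly bounded Lagrange polynomials. Small balls around any fixed set of interior nodes will do.

Take a target sample of mean size $n_0/2$, two source samples of mean size $n_1/8$, and a length $h\le\ell$. A cube $Q$ of side $\ell$ is *used* if:

- it contains a target point $(X,Y)$;
- the cube of side $h$ containing $X$ contains a point $(X',Y')$ of the first source sample;
- each ball, rescaled to $Q$, contains a point $(X_j,Y_j)$ of the second source sample.

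Let $L_j$ be the Lagrange polynomials of the nodes $X_j$. A used cube contributes the loss
$$
Z_Q(w)=-\log w(X,Y)+w(X,Y')+\sum_j\{L_j(X)-L_j(X')\}\,w(X,Y_j).\tag{3.1}
$$
Unused cubes contribute zero. The last sum vanishes when $\alpha\le1$.

### 3.2 Screening

A screening round has parameters $(r,m,\eta,\tau)$ with $mr^d\le1$, and it acts on a class $\mathcal V\subset\mathcal W$. Draw two fresh source samples of mean size $m$. Each cube of side $r$ that contains a point of each sample supplies a pair $(X,Y),(X',Y')$. Set
$$
\widehat G(g,k)=\frac1{m^2r^d}\sum_{\text{pairs}}g(X,Y)\,k(\widetilde X,Y'),\qquad
\widetilde X=\begin{cases}X,&\alpha\le1,\\X',&\alpha>1,\end{cases}
$$
and
$$
\Delta^2=\frac{\eta^{-\nu}}{m^2r^d},\qquad
\operatorname{tol}(k)=\tau^2+r^{2\alpha}\|k\|^2+\Delta\|k\|+\Delta^2 .
$$
Take a minimal $\eta$-net $\mathcal N$ of $\mathcal V$, and let $\bar w\in\mathcal N$ represent $w$. The round keeps $w$ if
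$$
|\widehat G(\bar w-1,k)|\le\tfrac14\widehat G(k,k)+C_1\operatorname{tol}(k)\quad\text{for all }k\in\mathcal N-\mathcal N,\tag{3.2}
$$
where $C_1$ is a large constant.

Early rounds use fine nets and large cubes, which supply many pairs. Nearby survivors of a round have very similar defects. This lets the next round use a coarser net, and hence work with the fewer pairs found in smaller cubes.

### 3.3 The Estimator

Let $\alpha_+=\max\{\alpha,1\}$, $\bar d=d/\min\{\alpha,1\}$ and $\kappa=d(\alpha_+-1)/(d+4\alpha)$. Define the oracle, matching, screening and hybrid rates
$$
\varepsilon_{\rm or}=n_0^{-\frac1{2+\nu}},\qquad
\varepsilon_{\rm m}=(n_0n_1^{\alpha_+})^{-\frac1{2+\nu+\bar d}},
$$
$$
\varepsilon_{\rm s}=n_1^{-\frac2{6+\nu+d/\alpha}},\qquad
\varepsilon_{\rm h}=(n_0n_1^{1+2\kappa})^{-\frac1{(2+\nu)(1+\kappa)+\bar d}},
$$
and put
$$
\boxed{\ \varepsilon_*=\max\big\{\varepsilon_{\rm or},\ \min\{\varepsilon_{\rm m},\varepsilon_{\rm s},\varepsilon_{\rm h}\}\big\}.\ }
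$$
For $\alpha\le1$, we have $\varepsilon_{\rm h}=\varepsilon_{\rm m}$.

**Algorithm 1 (Transition ratio estimation).** Set $\varepsilon=\varepsilon_*$.

1. *Matching.* If $\varepsilon\ge\varepsilon_{\rm m}$, take the largest $h\le\ell$ with $h^{\min\{\alpha,1\}}\ell^{\alpha_+-1}\le\varepsilon$. Return the minimizer of the total loss (3.1) over a minimal $\varepsilon$-net of $\mathcal W$.
2. *Screening.* Otherwise put $u_*=(n_1^2\varepsilon^{2+\nu})^{-1/(d+4\alpha)}$ and $u=\max\{\varepsilon^{1/\alpha},u_*\}$. Run the rounds specified in (B.4). Let $\widehat{\mathcal N}$ be a minimal $\varepsilon$-net of the survivors.
3. *Likelihood.* If $u=\varepsilon^{1/\alpha}$, return the maximizer over $\widehat{\mathcal N}$ of the target log-likelihood $\sum_i\log w(X_i,Y_i)$.
4. *Hybrid.* Otherwise put $h=\varepsilon u^{1-\alpha}$. Draw fresh target and source samples of mean sizes $n_0/2$ and $n_1/8$. Each cube of side $h$ containing a target point $(X,Y)$ and a source point $(X',Y')$ contributes $-\log w(X,Y)+w(X',Y')$. Return the minimizer of the total over $\widehat{\mathcal N}$.

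## 4 Theoretical Results

### 4.1 Minimax Rates for the Transition Ratio

**Theorem 4 (Upper bounds).** *Let Assumptions 1 and 2 hold.*

*(i) Step 1 of Algorithm 1, run with $\varepsilon=\max\{\varepsilon_{\rm or},\varepsilon_{\rm m}\}$, satisfies $\mathbb E\|\widehat\omega-\omega\|^2\le C\varepsilon^2$.*

*(ii) Suppose that*
$$\nu<2\qquad\text{or}\qquad d/\alpha\notin(6+\nu,\ 6+3\nu).\tag{4.1}$$
*Then Algorithm 1 satisfies $\mathbb E\|\widehat\omega-\omega\|^2\le C\varepsilon_*^2$.*

*The constant $C$ depends only on $(\alpha,\nu,d,\Upsilon)$.*

**Theorem 5 (Lower bound).** *Let $\mathcal W$ be as in Assumptions 2 and 3. For every $\iota>0$ there is $c_\iota>0$ such that, for all $n_1\ge n_0$,*
$$\inf_{\widehat\omega}\ \sup\ \mathbb E\|\widehat\omega-\omega\|^2\ge c_\iota\,\varepsilon_*^{2+\iota}.$$
*The supremum is over all pairs of tasks that satisfy Assumption 1 with $\omega\in\mathcal W$.*

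Under (4.1), the two theorems determine the minimax exponent. Theorem 5 also applies to complete trajectories: place the construction at the first stage and make the later stages independent of the unknowns.

**Remark 2 (The excluded band).** Some condition like (4.1) is necessary. Appendix D gives a class inside the band for which no estimator attains $\varepsilon_*$. That class is large enough to absorb the defect $Pw-1$. Inside the band, Theorems 4(i) and 5 still match whenever $\varepsilon_*\ge\varepsilon_{\rm m}$.

### 4.2 Comparison with Reward Differences

Now let $Y\in[-1,1]$ be a reward with conditional mean $r^{(k)}(x)$, and keep the bounds on the designs. Suppose that $r^{(1)}$ is $(\alpha,\Upsilon)$-smooth. Suppose also that $\delta=r^{(0)}-r^{(1)}$ lies in a bounded class that satisfies Assumption 2(i) and contains the functions $\delta$ of Assumption 3. The next result serves as a benchmark, and it is close to the treatment-effect results cited in Section 1.1.

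**Proposition 6.** *Let $\varepsilon=\max\{\varepsilon_{\rm or},\varepsilon_{\rm m}\}$. For every $\iota>0$, the minimax squared $L_2$ risk for $\delta$ lies between $c_\iota\varepsilon^{2+\iota}$ and $C\varepsilon^2$.*

**Remark 3 (All four regimes occur).** The table gives the exponent $q$ of the error $n_0^{-q}$ when $\nu=1$. The third row shows that the ratio can be easier than the reward difference even with equal sample sizes.

| $\alpha$ | $d$ | $n_1$ | Regime | Ratio | Reward difference | Bound of Chai et al. for the ratio |
|---|---|---|---|---|---|---|
| 1 | 2 | $n_0$ | oracle | 0.333 | 0.333 | 0.167 |
| 1 | 6 | $n_0$ | matching | 0.222 | 0.222 | 0.071 |
| 2 | 40 | $n_0$ | hybrid | 0.081 | 0.070 | 0.024 |
| 1 | 20 | $n_0^4$ | screening | 0.296 | 0.217 | 0.095 |

### 4.3 Consequences for Transfer

**Corollary 7 (Required source sample size).** *Let Assumptions 1–3 and (4.1) hold, and let $n_1\asymp n_0^{q}$ with $q\ge1$. The minimax error has the oracle exponent $1/(2+\nu)$ if and only if*
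$$q\ge\frac{1}{2+\nu}\min\Big\{\frac d\alpha,\ \frac{6+\nu+d/\alpha}{2}\Big\}.$$

The earlier bound reaches the oracle exponent at $q=(2+2d/\alpha)/(2+\nu)$. For large $d/\alpha$, the source sample that is needed is roughly the fourth root of this.

**Remark 4 (Re-weighted $Q$-learning).** Compute $\widehat\omega$ from half of the trajectories. Its mean squared error on the remaining source transitions then has expectation $O(\varepsilon_*^2)$. This error is the quantity through which the ratio enters the $Q^*$ bound of Chai, Chen and Fan (2025, Theorem 8). By fact (F1) in Appendix A, $\max\{\varepsilon_{\rm or},\varepsilon_{\rm m}\}\le\max\{\varepsilon_{\rm or},n_1^{-\alpha/d}\}$. So even without (4.1), the cost of unknown dynamics is below the error $n_1^{-\alpha/(2\alpha+d)}$ of a source regression for an $\alpha$-smooth $Q$-function.

## 5 Conclusion

A simple transition ratio cannot always be learned at its own rate, because covariate shift and rough dynamics can together imitate a change in dynamics. The cost is much smaller than that of learning the dynamics. Normalization can reduce it further, below the cost for a reward difference.

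Several questions remain. Our estimator searches over nets and uses known complexity parameters. Screening relies on $\omega$ lying in $\mathcal W$. We have not determined the subpolynomial factors, the rates throughout the excluded band, or the least smoothness that can replace $4\alpha$ in Assumption 2(ii). The lower bound also leaves out classes whose complexity comes mainly from the next state.

# Supplementary Material

## A Notations

Write $n=n_0$, $N=n_1$ and $\rho=\rho^{(1)}$. For a cube $U$, let $\|g\|_U$ be the root mean square of $g$ over $U$, or over $U\times[0,1]^d$ if $g$ depends on $y$. Implied constants never depend on $n$ or $N$.

We use Bernstein's inequality in the following form. Let the $Z_Q$ be independent and bounded by a constant, with $\sum_Q\mathbb EZ_Q^2\lesssim Mv^2$. Then, with probability at least $1-2e^{-z}$,
$$
\Big|\frac1M\sum_Q(Z_Q-\mathbb EZ_Q)\Big|\lesssim v\sqrt{z/M}+z/M.\tag{A.1}
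$$

Given $\varepsilon\in[\varepsilon_{\rm or},1]$ and a length $u$, put $A=u^\alpha$ and
$$
I_0(u)=nN(u\varepsilon/A)^d\,\varepsilon^{2+\nu},\qquad I_1(u)=N^2u^dA^4\,\varepsilon^{2+\nu}.
$$
These measure the information per parameter in target–source pairs and in source–source pairs. The function $I_1$ is increasing, and $I_1(u_*)=1$. For $\alpha>1$, the function $I_0$ is decreasing. Substitution shows that:

- $I_1(\varepsilon^{1/\alpha})$ is a positive power of $\varepsilon/\varepsilon_{\rm s}$;
- for $\alpha\le1$, $I_0(\varepsilon^{1/\alpha})$ is a positive power of $\varepsilon/\varepsilon_{\rm m}$;
- for $\alpha>1$, $I_0(\ell)$ and $I_0(u_*)$ are positive powers of $\varepsilon/\varepsilon_{\rm m}$ and $\varepsilon/\varepsilon_{\rm h}$, respectively.

We record two more facts.

**(F1)** If $\varepsilon\le\varepsilon_{\rm m}$, then $\varepsilon^{1/\alpha}\le\ell$, with strict inequality if $\varepsilon<\varepsilon_{\rm m}$. Indeed, $n\varepsilon^{2+\nu}\ge1$ gives $N^{\alpha_+}\varepsilon^{\bar d}\le1$.

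**(F2)** If $I_0(u)\ge I_1(u)$, then $\varepsilon\ge A^{1+4/d}$. Indeed, $I_0/I_1=n(\varepsilon/A)^d/(NA^4)$ and $n\le N$.

## B Proof of the Upper Bounds

The loss is bounded, so events of probability $O(\varepsilon^2)$ can be ignored. This includes running out of data, which has probability $O(e^{-cn})$. We may assume that $N$ exceeds any fixed constant.

### B.1 A Minimum Contrast Lemma

**Lemma 8.** *Let $\mathcal N\subset\mathcal W$ be fixed, with $\log|\mathcal N|\lesssim\varepsilon^{-\nu}$, and suppose that it contains $w_*$ with $\|w_*-\omega\|_\infty\le\varepsilon$. Let $Z_Q(\cdot)$ be independent bounded losses, and let $M\varepsilon^{2+\nu}\gtrsim1$. Write $D_Q(w)=Z_Q(w)-Z_Q(\omega)$. Suppose that, for a measure $\mu$ with density $\asymp1$ and all $w\in\mathcal N$,*
$$
\sum_Q\mathbb ED_Q(w)^2\lesssim M\|w-\omega\|^2,\qquad
\Big|\frac1M\sum_Q\mathbb ED_Q(w)-\int\mathcal K(w,\cdot)\,d\mu\Big|\lesssim\varepsilon(\|w-\omega\|+\varepsilon).
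$$
*Then the minimizer $\widehat\omega$ of $\sum_QZ_Q$ over $\mathcal N$ satisfies $\mathbb E\|\widehat\omega-\omega\|^2\lesssim\varepsilon^2$.*

*Proof.* By (A.1) and a union bound, with probability at least $1-2\exp(-\varepsilon^{-\nu})$,
$$\frac1M\sum_QD_Q(w)=\int\mathcal K(w,\cdot)\,d\mu+O\big(\varepsilon(\|w-\omega\|+\varepsilon)\big)\quad\text{for all }w\in\mathcal N.$$
The integral is $\asymp\|w-\omega\|^2$. Comparing $\widehat\omega$ with $w_*$ gives $\|\widehat\omega-\omega\|^2\lesssim\varepsilon\|\widehat\omega-\omega\|+\varepsilon^2$. ∎

### B.2 Proof of Theorem 4(i)

A cube of side $\ell$ contains a target point with probability $\asymp n\ell^d$. Given that point, the cube is used with probability $\asymp Nh^d$. Put $M=nNh^d$. Then
$$\mu=\frac1M\sum_Q\mathbb P(Q\text{ is used},\,X\in\cdot)$$
has density $\asymp1$. The choice of $h$ gives $M\asymp\min\{n,\,nN^{\alpha_+}\varepsilon^{\bar d}\}$, so $M\varepsilon^{2+\nu}\gtrsim1$.

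Given the states, all next states have bounded densities. This gives the variance condition of Lemma 8. By (2.1), the conditional mean of $D_Q(w)$ on a used cube is
$$\mathcal K(w,X)+\int(w-\omega)(X,y)\,E(y)\,dy,$$
where
$$
E(y)=\rho(y\mid X')-\rho(y\mid X)+\sum_j\{L_j(X)-L_j(X')\}\rho(y\mid X_j).
$$

If $\alpha\le1$, then $|E|\lesssim h^\alpha$. If $\alpha>1$, the expression for $E$ vanishes on polynomials of degree less than $\alpha$. We may therefore replace $\rho(y\mid\cdot)$ by its Taylor remainder on $Q$, which has size $O(\ell^\alpha)$ and gradient $O(\ell^{\alpha-1})$. Since $|L_j(X)-L_j(X')|\lesssim h/\ell$, we get $|E|\lesssim h\ell^{\alpha-1}$. In both cases $|E|\lesssim\varepsilon$, and Lemma 8 applies. ∎

### B.3 Analysis of Screening

For a cube $U$ of side $r$, put $|g|_U=\sup_U|g|+r\sup_U|\nabla g|$. This norm is submultiplicative. On polynomials of bounded degree it is equivalent to $\|\cdot\|_U$.

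**Lemma 9.** *Let $\alpha>1$ and $k\in\mathcal W-\mathcal W$. On each cube $U\subset[0,1]^d$ of side $r$, there is a polynomial $q$ of bounded degree with $|Pk-q|_U\lesssim r^\alpha\|k\|_U+r^{4\alpha}$. Consequently,*
$$r\sup_U|\nabla Pk|\lesssim\|Pk\|_U+r^\alpha\|k\|_U+r^{4\alpha}.\tag{B.1}$$

*Proof.* For each $y$, let $\tilde k$ and $\tilde\rho$ be the Taylor polynomials in $x$ at the center of $U$. For that $y$,
$$|k-\tilde k|_U\lesssim r^{4\alpha},\qquad|\rho-\tilde\rho|_U\lesssim r^\alpha,\qquad|\rho|_U\lesssim1,\qquad|\tilde k|_U\lesssim\|k(\cdot,y)\|_U+r^{4\alpha}.$$
Take $q=\int\tilde k\tilde\rho\,dy$, and integrate the identity $k\rho-\tilde k\tilde\rho=(k-\tilde k)\rho+\tilde k(\rho-\tilde\rho)$ over $y$. This proves the first claim. The second follows from $|q|_U\lesssim\|q\|_U\le\|Pk\|_U+|Pk-q|_U$. ∎

**Lemma 10.** *Let $G=\mathbb E\widehat G$ in a round with $r\le\ell$. For bounded $g$ and $k\in\mathcal W-\mathcal W$,*
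$$|G(g,k)|\lesssim\|Pg\|\,(\|Pk\|+r^\alpha\|k\|),\tag{B.2}$$
$$G(k,k)\ge c\|Pk\|^2-Cr^{2\alpha}\|k\|^2-Cr^{8\alpha}\mathbf 1\{\alpha>1\}.\tag{B.3}$$

*Proof.* Each cube supplies a pair with probability $\asymp(mr^d)^2$. Its weight in $G$ is therefore $\asymp r^d$.

Let $\alpha\le1$. For $x,x'$ in the same cube,
$$\int k(x,y)\rho(y\mid x')\,dy=Pk(x)+O\Big(r^\alpha\!\int|k(x,y)|\,dy\Big).$$
Hence $G(g,k)=\int Pg\,Pk\,d\mu+O(r^\alpha\|Pg\|\|k\|)$ for a measure $\mu$ with density $\asymp1$. Both claims follow.

Let $\alpha>1$. Then $G(g,k)=\sum_Q\pi_Q\,(Pg)_Q(Pk)_Q$, where $\pi_Q\asymp r^d$ and $(\cdot)_Q$ is the $p^{(1)}$-weighted average on $Q$. This gives (B.2).

For (B.3), group the cubes into larger cubes $U$ of side $Rr$, where $R$ is a large fixed power of two. On each $Q\subset U$, the polynomial $q$ of Lemma 9 oscillates by at most $(C/R)\|q\|_U\le\frac12\|q\|_U$. Thus $\|q\|_U^2\le4R^{-d}\sum_{Q\subset U}q_Q^2$. Replace $q$ by $Pk$ on both sides using Lemma 9, and average over $U$. ∎

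Say that $\mathcal V$ has *property $(\eta,\tau)$* if $\omega\in\mathcal V$ and $\|P(w-w')\|\le\tau$ for all $w,w'\in\mathcal V$ with $\|w-w'\|_\infty\le\eta$.

**Lemma 11 (One round).** *Let $\mathcal V$ have property $(\eta,\tau)$. Let $r\le\ell$, with $r^{4\alpha}\le\tau$ if $\alpha>1$. With probability at least $1-2\exp(-\eta^{-\nu})$, the round keeps $\omega$, and all survivors $w,w'$ satisfy*
$$\|P(w-w')\|\le K\big(\tau+r^\alpha e+\sqrt{\Delta e}+\Delta\big),\qquad e=\|w-w'\|+\eta.$$
*The constant $K\ge1$ depends only on $(\alpha,\nu,d,\Upsilon)$.*

*Proof.* By (A.1), with the stated probability,
$$|(\widehat G-G)(v-1,k)|\lesssim\Delta\|k\|+\Delta^2\quad\text{for all }v\in\mathcal N,\ k\in\mathcal N-\mathcal N.$$
By linearity, the same bound holds for $(\widehat G-G)(k,k)$. So (B.3) gives
$$\widehat G(k,k)\ge c\|Pk\|^2-C\operatorname{tol}(k).$$

Since $P\omega=1$, we have $\|P(\bar\omega-1)\|=\|P(\bar\omega-\omega)\|\le\tau$. By (B.2),
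$$|\widehat G(\bar\omega-1,k)|\le\tfrac c4\|Pk\|^2+C\operatorname{tol}(k).$$
Thus $\omega$ passes (3.2) when $C_1$ is large.

For survivors $w,w'$, put $k=\bar w-\bar w'$. Then
$$\widehat G(k,k)=\widehat G(\bar w-1,k)-\widehat G(\bar w'-1,k)\le\tfrac12\widehat G(k,k)+2C_1\operatorname{tol}(k).$$
Hence $\|Pk\|^2\lesssim\operatorname{tol}(k)$. Finally, $\|P(w-w')\|\le\|Pk\|+2\tau$ and $\|k\|\le2e$. ∎

**Lemma 12 (All rounds).** *Let $u\le\ell$, $\varepsilon\le A=u^\alpha$ and $I_1(u)\ge1$. Suppose that, for a constant $c_2>0$,*
$$N(A\varepsilon)^{2+\nu}\ge A^{-c_2},\qquad\text{and}\qquad\ell^{4\alpha}\le A^{1+c_2}\varepsilon\ \text{ if }\alpha>1.$$
*Then, with probability $1-O(\varepsilon^2)$, the rounds (B.4) below keep $\omega$, and every final survivor satisfies*
$$\|P(w-\omega)\|\lesssim A(\|w-\omega\|+\varepsilon).$$

*Proof.* Choose a constant $\Lambda$ with $(\Lambda/2K)^{c_2}\ge4(2K)^{2+\nu}$. For a large constant $B$, define
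$$
\eta_i=\varepsilon\Lambda^{-i},\quad t_i=A\varepsilon(2K)^{-i},\quad\tau_i=Bt_i,\quad
r_i=\min\{\ell,(t_i/\eta_i)^{1/\alpha}\},\quad m_i=2^{-i-4}N.\tag{B.4}
$$
Let the real number $i_*$ solve $t_i=\eta_i$, that is, $(\Lambda/2K)^{i_*}=1/A$. Put $I=\lceil i_*\rceil$. Run the rounds in the order $i=I,I-1,\dots,0$, starting from $\mathcal W$. Their mean sample sizes total at most $N/4$.

We first bound the noise levels $\Delta_i$. Consider, for real $i$,
$$S(i)=\frac{t_i^4}{(\Delta_i\eta_i)^2}=m_i^2r_i^dt_i^4\eta_i^{\nu-2}.$$
The function $\log S$ is concave, because $\log r_i$ is a minimum of two affine functions and the other logarithms are affine. At the endpoints,
$$S(0)=2^{-8}I_1(u)\ge2^{-8},\qquad S(i_*)=2^{-8}N(A\varepsilon)^{2+\nu}\{4(2K)^{2+\nu}\}^{-i_*}\ge2^{-8}.$$
Therefore $S(i)\gtrsim1$ on $[0,I]$. On this interval we also have $t_i\lesssim\eta_i$. It follows that
$$r_i^\alpha\eta_i\le t_i,\qquad\Delta_i\eta_i\lesssim t_i^2,\qquad\Delta_i\lesssim t_i,$$
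with constants that do not depend on $B$. If $\alpha>1$ and $B\ge2K$, then also $r_i^{4\alpha}\le A^{1+c_2}\varepsilon\le t_{i_*}\le\tau_i$.

The class $\mathcal W$ has property $(\eta_I,\tau_I)$, because $\|Pk\|\le\|k\|_\infty$ and $\eta_I\le t_I$. Suppose that the input of round $i\ge1$ has property $(\eta_i,\tau_i)$. Apply Lemma 11 conditionally on the earlier rounds. Survivors within sup-distance $\eta_{i-1}$ then satisfy
$$\|P(w-w')\|\le K(B+C)t_i\le2KBt_i=\tau_{i-1},$$
provided $B\ge C$. So the property passes to the next round.

In round $0$ we have $r_0=u$, $\tau_0\lesssim A\varepsilon$ and $\Delta_0\lesssim A^2\varepsilon$. Lemma 11 with $w'=\omega$ gives the claim. The total failure probability is at most $2\sum_i\exp(-\eta_i^{-\nu})\lesssim\varepsilon^2$. ∎

### B.4 Proof of Theorem 4(ii)

Let $\varepsilon=\varepsilon_*$. If $\varepsilon\ge\varepsilon_{\rm m}$, part (i) applies. Otherwise $\varepsilon^{1/\alpha}<\ell$ by (F1), and there are two cases.

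- *Case S: $\varepsilon\ge\varepsilon_{\rm s}$.* Here $u=\varepsilon^{1/\alpha}$ and $A=\varepsilon$.
- *Case H: $\varepsilon<\varepsilon_{\rm s}$.* Here $\varepsilon\ge\varepsilon_{\rm h}$, so $\alpha>1$, and $u=u_*>\varepsilon^{1/\alpha}$. Since $I_0(u)\ge1>I_0(\ell)$, we have $u<\ell$. Since $I_1(u)=1$, fact (F2) applies.

In both cases,
$$u<\ell,\qquad A^{1+4/d}\le\varepsilon\le A,\qquad I_1(u)\ge1.$$

*The conditions of Lemma 12.* From $I_1(u)\ge1$ we get $\ell^{2d}\le u^dA^6$. For $\alpha>1$, this gives
$$\ell^{4\alpha}\le A^{2+12/d}\le A^{1+8/d}\varepsilon.$$

From $Nu^d<1$ we get $NA^4\varepsilon^{2+\nu}\ge1$, so $N(A\varepsilon)^{2+\nu}\ge A^{\nu-2}$. This is the remaining condition when $\nu<2$.

Suppose that $\nu\ge2$. We have $1\le I_1(u)<A^{6+\nu-d/\alpha}$, so $d/\alpha>6+\nu$. By (4.1), $d/\alpha\ge6+3\nu$. Therefore
$$\{N(A\varepsilon)^{2+\nu}\}^2=I_1(u)\,u^{-d}A^{2\nu}\varepsilon^{2+\nu}\ge A^{-4}(\varepsilon/A)^{2+\nu}.$$
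In Case S, the right side is $A^{-4}$. In Case H, it is at least $A^{-4+4(2+\nu)/d}$, and $d>6+\nu$. So Lemma 12 applies.

Condition on the screening data and on the event of Lemma 12. Let $w\in\widehat{\mathcal N}$ and $k=w-\omega$. The variance condition of Lemma 8 follows from the density bounds in both cases.

*Case S.* Take $M=n$, let $\mu$ be the target design, and use the losses $-\log w(X_i,Y_i)$. By (2.1), the bias in Lemma 8 is $|\int Pk\,d\mu|\lesssim\varepsilon(\|k\|+\varepsilon)$.

*Case H.* Here $h=u\varepsilon/A\le u$. Take $M=nNh^d$, so that $M\varepsilon^{2+\nu}\asymp I_0(u)\ge1$, and define $\mu$ as in Section B.2. On a used cube, the conditional mean of $D_Q(w)$ is
$$\mathcal K(w,X)+Pk(X')-Pk(X).$$
Each cube has weight $\asymp h^d$. Applying (B.1) on cubes of side $u$ bounds the bias by a constant times
$$\frac hu\big(\|Pk\|+A\|k\|+u^{4\alpha}\big)\lesssim\frac\varepsilon A\cdot A(\|k\|+\varepsilon).$$

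Lemma 8 completes the proof in both cases. ∎

## C Proof of the Lower Bound

### C.1 A Family of Exactly Normalized Ratios

Write $\Omega_\delta(y)=\Omega(\delta,y_1)$. This function takes values in $[9/11,11/9]$, and it satisfies $\int\Omega_\delta=1$ and $\int e^{2\pi iy_1}\Omega_\delta=z_\delta$. Since $|z_\delta|^2=\operatorname{Re}(z_0\bar z_\delta)$,
$$\int\frac{\Omega_0}{\Omega_\delta}\,dy=\frac{1+|z_\delta|^2-2\operatorname{Re}(z_0\bar z_\delta)}{1-|z_\delta|^2}=1.$$
Define
$$V_1(\delta,y)=\frac{1-\Omega_0/\Omega_\delta}{\delta},\qquad V_0(\delta,y)=\frac{\Omega_\delta/\Omega_0-1}{\delta}.$$
Both extend smoothly to $\delta=0$, and $\int V_1\,dy=\int\Omega_0V_0\,dy=0$. For any small functions $f(x)$ and $\delta(x)$, the formulas
$$\rho^{(1)}=1+fV_1(\delta,y),\qquad\rho^{(0)}=\Omega_0\{1+(f+\delta)V_0(\delta,y)\}\tag{C.1}$$
therefore define conditional densities. Direct multiplication gives $\rho^{(0)}=\Omega_\delta\rho^{(1)}$. So their ratio is exactly $\Omega_{\delta(x)}(y)$, however rough $f$ is.

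Given $\varepsilon$, divide each of the first $d_0$ coordinates into $\lceil\varepsilon^{-1/\beta}\rceil$ equal intervals. This produces slabs $b$ of volume $\asymp\varepsilon^\nu$. Let $g_b$ be a rescaled copy of a fixed smooth bump in these coordinates, with values in $[0,1]$ and support in the middle half of slab $b$. For a binary vector $\sigma$ and $\varepsilon'\le c\varepsilon$, put
$$\delta_\sigma=\varepsilon'\sum_b\sigma_bg_b,\qquad\omega_\sigma=\Omega_{\delta_\sigma}.$$
For small $c$, Assumption 3 gives $\omega_\sigma\in\mathcal W$. Flipping $\sigma_b$ changes $\omega_\sigma$ only on slab $b$. The change has squared norm $\gtrsim\varepsilon'^2\varepsilon^\nu$, because $\|\Omega_\delta-\Omega_0\|\ge|z_\delta-z_0|$.

Let $\mathbb Q_\sigma$ be any mixture of data laws that satisfy Assumption 1 and have ratio $\omega_\sigma$. Write $H^2$ for squared Hellinger distance. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives
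$$
H^2(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\le\tfrac14\ \text{ for all neighbors }\sigma,\sigma'
\quad\Longrightarrow\quad\text{minimax risk}\gtrsim\varepsilon'^2.\tag{C.2}
$$

Take first $\varepsilon=\varepsilon_{\rm or}$, $\varepsilon'=c\varepsilon$, $f=0$ and uniform designs. Then $H^2\lesssim n\varepsilon^\nu\varepsilon'^2=c^2$. Hence the minimax risk is $\gtrsim\varepsilon_{\rm or}^2$.

### C.2 Designs That Conceal a Shift

We next construct a random design that is correlated with a random polynomial. Given the observed states, the polynomial appears lower at the target points and unchanged at the source points.

Fix an integer $M\ge2$. A *configuration* is a list $\mathbf v=((v_j,z_j))_{j\le k}$ with $0\le k\le M$, $v_j\in[-1,1]^d$ and task labels $z_j\in\{0,1\}$. For a function $p$ on $[-1,1]^d\times\{0,1\}$, put $p^\otimes(\mathbf v)=\prod_jp(v_j,z_j)$.

Choose a smooth $\chi\ge0$, supported in an annulus, such that $\sum_{l\ge0}\chi(2^lv)=1$ for $0<|v|\le2\sqrt d$. Given an integer $L\ge0$ and a function $g$ with values in $[0,1]$, define
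$$
\Gamma_i(\mathbf v)=\sum_{(l_j)_{j\ne i}:\ \sum l_j\le L}\ \prod_{j\ne i}\chi\big(2^{l_j}(v_i-v_j)\big)\in[0,1],
$$
$$
\varphi_{\mathbf v}(v)=\sum_{i:z_i=0}g(v_i)\,\Gamma_i(\mathbf v)\prod_{j\ne i}\frac{\langle v-v_j,v_i-v_j\rangle}{|v_i-v_j|^2}.
$$
Terms with $\Gamma_i=0$ are omitted, and $\Gamma_1=1$ when $k=1$. The polynomial $\varphi_{\mathbf v}$ has degree less than $M$, and
$$\varphi_{\mathbf v}(v_i)=\mathbf 1\{z_i=0\}\,g(v_i)\,\Gamma_i(\mathbf v).\tag{C.3}$$
If $\Gamma_i<1$, then $|v_i-v_j|\lesssim2^{-l_j}$ for all $j\ne i$, for some tuple with $\sum l_j>L$. Summing over tuples shows that, for fixed $v_i$,
$$\operatorname{vol}\{(v_j)_{j\ne i}:\Gamma_i<1\}\lesssim(L+1)^M2^{-dL}.\tag{C.4}$$

Identify polynomials of degree less than $M$ with their coefficient vectors. Let $\xi^\circ$ have independent coefficients, uniform on $[-1,1]$.

**Lemma 13.** *Fix $c_0\in(0,1)$, and let $\theta>0$ make $\theta2^L(L+1)^M$ sufficiently small, depending on $(M,d,c_0)$. There are a random function $p$ with $|p-1|\le c_0$ and a random polynomial $\xi$ with coefficients in $[-1,1]$ such that*
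$$\mathbb E[p^\otimes(\mathbf v)F(\xi)]=\mathbb E[p^\otimes(\mathbf v)]\cdot\mathbb EF(\xi^\circ-\theta\varphi_{\mathbf v})$$
*for every configuration $\mathbf v$ and every polynomial $F$ of degree at most $M$ in the coefficients.*

*Proof.* Let $\mathcal B$ be the set of measurable $p$ with $|p-1|\le c_0$. For a symmetric function $\Phi$ of configurations, let $\|\Phi\|_*$ be the infimum of $\sum_i|a_i|$ over countable representations $\Phi=\sum_ia_ip_i^\otimes$ with $p_i\in\mathcal B$.

*Step 1: properties of the norm.* Let $p$ be bounded by a constant. Then $(1+t(p-1))^\otimes$ is a polynomial of degree at most $M$ in $t$. Interpolating from $M+1$ small values of $t$ shows that $\|p^\otimes\|_*\lesssim1$. Since $p_1^\otimes p_2^\otimes=(p_1p_2)^\otimes$, it follows that
$$\|\Phi\Phi'\|_*\lesssim\|\Phi\|_*\|\Phi'\|_*.$$

Let $f_1,\dots,f_k$ be bounded by one. Their symmetrized tensor product, set to zero on configurations of other sizes, is the coefficient of $t_1\cdots t_k$ in $(\sum_jt_jf_j)^\otimes$. By interpolation, it also has norm $O(1)$. So we can bound the norm of a symmetric function by expanding it in bounded tensor products and summing the absolute coefficients.

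*Step 2: the interpolant.* Each coordinate of $\chi(2^lv)v/|v|^2$ has the form $2^lh_0(2^lv)$, with $h_0$ smooth and compactly supported. On a fixed large torus, its Fourier coefficient at frequency $j$ is $O(2^{l-ld}(1+2^{-l}|j|)^{-d-1})$. The absolute coefficients thus sum to $O(2^l)$.

A Fourier mode in $v_i-v_j$ factorizes into functions of $v_i$ and of $v_j$. By Step 1, every coefficient of $\varphi_{\mathbf v}$, viewed as a function of $\mathbf v$, has norm $O(2^L(L+1)^M)$.

For multi-indices with $1\le|\mathbf m|\le M$, put
$$\Phi_{\mathbf m}(\mathbf v)=\mathbb E(\xi^\circ-\theta\varphi_{\mathbf v})^{\mathbf m}-\mathbb E(\xi^\circ)^{\mathbf m}.$$
This is a polynomial in the coefficients of $\theta\varphi_{\mathbf v}$, with no constant term. Hence $\sum_{\mathbf m}\|p^\otimes\Phi_{\mathbf m}\|_*<\varrho$ for all $p\in\mathcal B$, for some $\varrho\lesssim\theta2^L(L+1)^M$.

*Step 3: a dominating law.* For each $p\in\mathcal B$, choose discrete signed measures $R_{\mathbf m}(p,\cdot)$ on $\mathcal B$ that represent $p^\otimes\Phi_{\mathbf m}$, with total variations summing to at most $\varrho$. The kernel $R=\sum_{\mathbf m}|R_{\mathbf m}|/(2\varrho)$ has mass at most $1/2$.

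Let $\pi_0$ be the point mass at $p\equiv1$, and let $\pi$ be the probability measure proportional to $\sum_{j\ge0}\pi_0R^j$. It is countably supported, and $\pi R\le\pi$. Therefore the densities $\lambda_{\mathbf m}=d(\pi R_{\mathbf m})/d\pi$ exist and satisfy
$$\sum_{\mathbf m}|\lambda_{\mathbf m}|\le2\varrho,\qquad
\mathbb E_\pi[\lambda_{\mathbf m}(p)\,p^\otimes(\mathbf v)]=\mathbb E_\pi[p^\otimes(\mathbf v)]\,\Phi_{\mathbf m}(\mathbf v).$$

*Step 4: the joint law.* Choose polynomials $q_{\mathbf m}$ with $\mathbb E[q_{\mathbf m}(\xi^\circ)(\xi^\circ)^{\mathbf m'}]=\mathbf 1\{\mathbf m=\mathbf m'\}$ for $0\le|\mathbf m'|\le M$. Draw $p\sim\pi$. Given $p$, draw $\xi$ with density $1+\sum_{\mathbf m}\lambda_{\mathbf m}(p)q_{\mathbf m}$ relative to the law of $\xi^\circ$. For small $\varrho$, this is a probability density. By Step 3, the required identity holds for every monomial $F$. ∎

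### C.3 Proof of Theorem 5

By Section C.1, we may assume that
$$\varepsilon:=\varepsilon_*=\min\{\varepsilon_{\rm m},\varepsilon_{\rm s},\varepsilon_{\rm h}\}>\varepsilon_{\rm or}.$$
By (F1), $n\le N\le\varepsilon^{-d/\alpha}$. If $\varepsilon$ exceeds a fixed constant, then $n$ is bounded and the oracle bound suffices. So we may also assume that $\varepsilon$ is small.

**Choice of scale.** We claim that there is $u$ with
$$\varepsilon\le A=u^\alpha,\qquad u\le\ell,\qquad u^\beta\le\varepsilon,\qquad I_0(u)\le1,\qquad I_1(u)\le1.\tag{C.5}$$
For $\alpha\le1$, take $u=\varepsilon^{1/\alpha}$ and use Appendix A and $\beta\ge\alpha$.

For $\alpha>1$, take $u=\min\{\ell,u_*\}$. Appendix A gives all the conditions except $u^\beta\le\varepsilon$. If $\varepsilon=\varepsilon_{\rm s}$, then $A=\varepsilon$ and this condition holds. Otherwise $I_0(u)=1$, and (F2) gives $\varepsilon\ge A^{1+4/d}$. Moreover $\varepsilon^d\le N^{-\alpha}\le\varepsilon^{2\alpha}$, so $d\ge2$. Thus $\varepsilon\ge u^{3\alpha}\ge u^\beta$.

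Fix $\iota'>0$ and an integer $M\ge\max\{2,\,2/(\alpha\iota')\}$. With a small constant $c_1$, put
$$\zeta=\varepsilon^{\iota'},\quad u'=\zeta u,\quad A'=c_1u'^\alpha,\quad\theta=\zeta\varepsilon/A,\quad
\varepsilon'=\theta A'=c_1\zeta^{\alpha+1}\varepsilon,\quad L=\lceil\log_2(A/\varepsilon)\rceil.$$
Then $\theta2^L(L+1)^M\to0$ as $\varepsilon\to0$, so Lemma 13 applies.

**The prior.** Cover $[0,1]^d$ by the overlapping cells $U=u'(j+[-1,1)^d)$, $j\in\mathbb Z^d$. Let $v_U(x)=x/u'-j$ be the local coordinate. Let $\psi_U=\psi\circ v_U$ be a smooth nonnegative partition of unity subordinate to the cells. Each point lies in at most $2^d$ cells. Since $u'\le\zeta\varepsilon^{1/\beta}$, each cell meets the support of at most one bump $g_b$.

Given $\sigma$, draw $(p_U,\xi_U)$ independently across cells as follows.

- If $U$ meets no bump, take $p_U\equiv1$ and let $\xi_U$ be distributed as $\xi^\circ$.
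- If $U$ meets $g_b$ and $\sigma_b=1$, use Lemma 13, with $g$ equal to $g_b$ in local coordinates.
- If $U$ meets $g_b$ and $\sigma_b=0$, give $p_U$ the same law as in the previous case, and let $\xi_U$ be an independent copy of $\xi^\circ$.

Set
$$f(x)=A'\sum_U\psi_U(x)\,\xi_U(v_U(x)),\qquad p^{(k)}(x)=\frac1{Z_k}\prod_{U\ni x}p_U(v_U(x),k),$$
where $Z_k$ normalizes the density. Define the transitions by (C.1) with $\delta=\delta_\sigma$. For small $c_0$, the designs lie in $[1/2,2]$. The $\alpha$-Hölder norm of $f$ is $O(c_1)$, and $\beta\ge\alpha$. So Assumption 1 holds for small $c_1$.

Finally, re-weight this product prior proportionally to $Z_0^nZ_1^N$, and let $\mathbb Q_\sigma$ be the resulting law of the data. The re-weighting cancels the normalizers in the likelihood. This has two consequences.

(a) The law of the states does not depend on $\sigma$. It is a mixture of laws under which the states are independent with densities at most $2$.

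(b) Given the states, the pairs $(p_U,\xi_U)$ are independent. Each has its original law re-weighted by $p_U^\otimes(\mathbf v_U)$, where $\mathbf v_U$ lists the labeled states in $U$.

**Conditional likelihood.** Join two observed states if their sup-distance is at most $2u'$, and call the connected components *clusters*. Distinct clusters share no cell. By (b), their next states are conditionally independent.

Consider a cluster with at most $M$ points $(x_j,z_j)$. As base measure for $y_j$, use $dy$ at source points and $\Omega_0\,dy$ at target points. By (C.1), the conditional density of the next states is the conditional expectation of
$$\prod_j\Big[1+\big(f(x_j)+\mathbf 1\{z_j=0\}\delta_\sigma(x_j)\big)V_j^\sigma\Big],\qquad V_j^\sigma=V_{z_j}(\delta_\sigma(x_j),y_j).$$
This product has degree at most $M$ in each $\xi_U$. By Lemma 13, in cells with an active bump we may replace $\xi_U$ by $\xi_U^\circ-\theta\varphi_{\mathbf v_U}$, where the $\xi_U^\circ$ are independent copies of $\xi^\circ$. Using (C.3) and $\theta A'=\varepsilon'$, the density becomes
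$$
\mathcal L_\sigma=\mathbb E\prod_j\big[1+(f^\circ(x_j)+e_j^\sigma)V_j^\sigma\big],\qquad
e_j^\sigma=\mathbf 1\{z_j=0\}\,\delta_\sigma(x_j)\sum_{U\ni x_j}\psi_U(x_j)\{1-\Gamma_j(\mathbf v_U)\}.\tag{C.6}
$$
Here $f^\circ$ is built from the $\xi_U^\circ$. It is centered, it has size $O(A')$, and its law does not depend on $\sigma$. For small $\varepsilon$, we have $\mathcal L_\sigma\ge1/2$.

Call such a cluster *bad* if $\Gamma_j(\mathbf v_U)<1$ for one of its target points $j$ and some cell $U\ni x_j$. Otherwise call it *good*.

**Hellinger distance.** Let $\sigma$ and $\sigma'$ differ only at $b$. By (a) and subadditivity, $H^2(\mathbb Q_\sigma,\mathbb Q_{\sigma'})$ is at most the expected sum of the conditional squared distances over clusters. By (C.6), a cluster with at most $M$ points contributes only if it meets the support of $g_b$. It then lies inside slab $b$, since its diameter is $O(u')$. There are three kinds of contribution.

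*Good clusters.* All the $e_j^\sigma$ vanish. In the expansion of (C.6), the linear terms vanish too, because $f^\circ$ is centered. A singleton therefore contributes zero. For larger clusters, $|V_j^\sigma-V_j^{\sigma'}|\lesssim\varepsilon'$ gives $|\mathcal L_\sigma-\mathcal L_{\sigma'}|\lesssim A'^2\varepsilon'$. The slab contains $O(\varepsilon^\nu N^2u'^d)$ joined pairs in expectation. The total is at most a constant times
$$\varepsilon^\nu N^2u'^dA'^4\varepsilon'^2\le\zeta^dI_1(u).$$

*Bad clusters.* Here $|\mathcal L_\sigma-\mathcal L_{\sigma'}|\lesssim\varepsilon'$. By (a) and (C.4), the expected number of bad clusters in the slab is at most a constant times
$$\varepsilon^\nu n\sum_{k=2}^M(Nu'^d)^{k-1}(L+1)^M2^{-dL}.$$
Since $Nu'^d\le1$ and $2^{-L}\le\varepsilon/A$, their total contribution is $O(\zeta^d(L+1)^MI_0(u))$.

*Clusters with more than $M$ points.* Each contributes at most $2$ and contains a connected set of $M+1$ points. The expected number of such sets is at most a constant times
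$$N(Nu'^d)^M\le\varepsilon^{-d/\alpha}\zeta^{dM}\le\varepsilon^{d/\alpha}.$$

By (C.5), all three bounds tend to zero with $\varepsilon$. So (C.2) gives a risk of at least a constant times $\varepsilon^{2+2(\alpha+1)\iota'}$. Take $\iota'=\iota/(2\alpha+2)$. ∎

## D Remaining Proofs

**Proof of Proposition 6.** For the upper bound, use the cubes of Section 3.1 and the pseudo-response
$$Y-Y'-\sum_j\{L_j(X)-L_j(X')\}Y_j.$$
It is bounded. By the calculation in Section B.2, its conditional mean is $\delta(X)+O(\varepsilon)$. Apply least squares over a minimal $\varepsilon$-net. The proof of Lemma 8 goes through with the squared $L_2(\mu)$ distance in place of $\int\mathcal K\,d\mu$.

For the lower bound, take rewards in $\{-1,1\}$, with mean $f$ in the source and mean $f+\delta_\sigma$ in the target. The oracle bound follows as in Section C.1.

Suppose that $\varepsilon=\varepsilon_{\rm m}>\varepsilon_{\rm or}$, and use the prior of Section C.3. Formula (C.6) holds with the uniform base measure and $V_j^\sigma=y_j$. Since this does not depend on $\sigma$, good clusters contribute zero, and the condition $I_1(u)\le1$ is not needed. The other conditions in (C.5) hold with $u=\varepsilon^{1/\alpha}$ for $\alpha\le1$, and with $u=\ell$ for $\alpha>1$. In the latter case we use $\varepsilon_{\rm m}\ge\ell^{\alpha+1}\ge\ell^\beta$. ∎

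**Proof of Corollary 7.** Up to constants, the condition on $q$ says that $\varepsilon_{\rm or}\ge\min\{\varepsilon_{\rm m},\varepsilon_{\rm s}\}$. It remains to exclude $\varepsilon_{\rm h}\le\varepsilon_{\rm or}<\min\{\varepsilon_{\rm m},\varepsilon_{\rm s}\}$. This would be Case H of Section B.4 with $\varepsilon=\varepsilon_{\rm or}$. There,
$$1\le I_0(u)=N(u\varepsilon/A)^d\le Nu^d<1,$$
which is a contradiction. Theorems 4 and 5 now give the claim. ∎

**The example in Remark 2.** Let $\alpha=1$, $d=20$ and $g(y)=\operatorname{sign}(y_1-1/2)$. Let $\mathcal W$ consist of the functions with values in $[1/2,2]$ that depend on $y$ only through $g(y)$ and are $(2,2)$-smooth in $x$. For large $\Upsilon$, Assumption 2 holds with $\nu=10$.

Use the prior in the proof of Proposition 6, with $\beta=2$ and $d_0=d$. Set $\rho^{(1)}=1+fg$ and $\rho^{(0)}=1+(f+\delta_\sigma)g$. This experiment is equivalent to the one with binary rewards, and
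$$\omega=1+\delta_\sigma g-\frac{\delta_\sigma f}{1+fg}.$$
The last term has size $O(\varepsilon'A')=o(\varepsilon')$, and its derivatives up to order two are $O(\varepsilon'A'/u'^2)=o(1)$. Hence $\omega\in\mathcal W$. An estimator $\widehat\omega$ yields the estimator $\int\widehat\omega\,g\,dy$ of $\delta_\sigma$, with error at most $\|\widehat\omega-\omega\|+o(\varepsilon')$. So the lower bound of Proposition 6 applies to $\omega$.

For $n_1\asymp n_0^{3/2}$, this bound and Theorem 4(i) show that the minimax error has exponent $5/64$. The formula $\varepsilon_*$ would give the larger exponent $1/12$. ∎
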